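# Volume-independent accuracy of composite generative samplers in lattice $\phi^4$ theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative sampler can be corrected by accepting its proposals with an inexpensive test and running $n$ hybrid Monte Carlo (HMC) trajectories after each test. Iso and Wang proved that in the free field, with Gaussian proposals and exact Hamiltonian flow, the $n$ needed for a given accuracy of all mode variances does not grow with the volume. We prove this for interacting lattice $\phi^4$ theory, in every dimension and throughout the symmetric phase. The relative error of every mode variance is at most $Ce^{-n/\tau}$, with $C$ and $\tau$ independent of the volume. Similar bounds hold for the full distribution of each Fourier mode and for all correlation functions. The proposal may be non-Gaussian. The acceptance rule is arbitrary, so it may use inaccurate or adaptively estimated densities. We also show that the bound fails outside the symmetric phase, that $\tau$ is at least of the order of the susceptibility, and that accurate proposal variances alone do not suffice.

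## I. Introduction

Normalizing flows [2] and diffusion models [3] produce lattice configurations from a distribution $q$ that only approximates the target $p$. A small error per site makes their overlap exponentially small in the volume $V$ [4], so reweighting and exact independence tests fail on large lattices. One response is to let local updates remove the error [1,5].

Iso and Wang [1] formulate this as a composite chain. A proposal is accepted by a Metropolis test on the magnetization alone, and $n$ HMC trajectories of mean length $\bar t$ follow. Their Proposition 3 treats a free field with mode variances $G_k$ and a Gaussian proposal with variances $G_k/(1+\varepsilon_k)$. In the stationary state,

$$
\max_{k\ne0}\left|\frac{G_k^{\rm chain}}{G_k}-1\right|\le\max_k\left|\frac{\varepsilon_k}{1+\varepsilon_k}\right|e^{-n/\tau_m},\qquad \tau_m\simeq\frac{\chi}{2\bar t^{\,2}},
\tag{1}
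$$

where $\chi=G_0$. The proof follows each Gaussian mode separately. For the interacting theory they expect the same volume independence and support it numerically.

Much is known about local dynamics on its own. Bauerschmidt and Dagallier [6] proved a volume-independent logarithmic Sobolev inequality for $\phi^4$ theory up to the critical point. The method of Holley and Stroock [7] turns such an inequality into convergence of local observables, as has been done for Langevin dynamics of continuum $\phi^4$ theory [8,9]. For dynamics with momenta there are dimension-free $L^2$ rates [10,11]. Entropy decay has been proved for convex actions [12,13], for actions with bounded Hessian [14,15], and for the sine-Gordon model [16].

These results do not give Eq. (1) with interactions. A mode variance is a sum of $V$ two-point functions, so a bound on local observables loses a factor $V$. A global bound starts from a relative entropy of order $V$. Either route requires $n$ of order $\log V$. Moreover, the composite chain does not preserve $p$. Two questions remain:

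1. Does a fixed number of trajectories control all mode variances once the modes are coupled?
2. Can the test, which selects configurations using global information, destroy this control?

We show that throughout the symmetric phase a fixed number suffices, whatever the test (Proposition 2). The key step is to split the error of a mode variance into a quasi-local part and a nonnegative part. The sign lets us estimate the second part under $q$ alone, with no knowledge of the correlations that the test creates. The entropy and propagation estimates that precede this step are tools adapted from Refs. [7,12,14,17,18]. We prove the versions we need.

Section II defines the chain. Section III states the bound and its limits, Sec. IV discusses its scope, and Sec. V concludes. All proofs are in Appendix A.

## II. Composite chain with interactions

### A. Lattice setup

We work on $(\mathbb Z/L\mathbb Z)^d$ with $d\ge1$, $L\ge3$ and $V=L^d$. The graph distance is $|x-y|$, and $B_r(x)$ is the ball of radius $r$. The target is $p=e^{-S}/Z$, with

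$$
S=\sum_x\Big[-2\kappa\sum_\mu\phi_x\phi_{x+\hat\mu}+U(\phi_x)\Big],\qquad U(z)=z^2+\lambda(z^2-1)^2,
\tag{2}
$$

and $\kappa,\lambda>0$. Its Hessian satisfies $\nabla^2S\ge-\beta$, where $\beta=4d\kappa+4\lambda-2$.

We write $\nu(f)$ for the integral of $f$ under $\nu$, and $H(\nu)=D_{\rm KL}(\nu\|p)$. For a unit vector $u\in\mathbb R^V$ let $X_u=\sum_xu_x\phi_x$. The real orthonormal Fourier modes $X_k$ are of this form, with $|u_x|\le\sqrt{2/V}$. We set $G_k=p(X_k^2)$ and $\chi=G_0$. The magnetization is $M=X_0/\sqrt V$.

The *symmetric phase* is the set of couplings with $\sup_L\chi<\infty$. By Ref. [6, Example 3.1], applied to $\sqrt{2\kappa}\,\phi$, at each such coupling there is $\gamma>0$, independent of $L$, such that

$$
H(\nu)\le\frac1{2\gamma}\,\nu\big(|\nabla\log(\nu/p)|^2\big)
\tag{3}
$$

for all probability densities $\nu$. Two standard consequences are $p(X_u^2)\le1/\gamma$ and volume-independent bounds on all moments of $\phi_x$.

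### B. Proposals

A family of distributions is *tempered* if, for each $j$, the moments $\nu(|\phi_x|^j)$ are bounded uniformly over the sites and over the family. A family of proposals $q$, one for each $L$, is *admissible* if it is tempered, is invariant under $\phi\to-\phi$, and satisfies

$$
{\rm Var}_q\Big(\sum_xf_x\Big)\le A\,r^a\sum_xq(f_x^4)^{1/2}
\tag{4}
$$

whenever $r\ge1$ and each $f_x$ depends only on the field in $B_r(x)$. The constants $A$ and $a$ must not depend on $L$. Equation (4) says that local operators have bounded susceptibilities under $q$. We do not assume that $q$ is close to $p$, is translation invariant, or has a density.

**Proposition 1 (Admissible proposals).**

(i) *Let $\zeta$ and $\zeta'$ be independent standard Gaussian vectors. If $c>0$ is fixed and $\Psi$ is odd and Lipschitz in the Euclidean norm, uniformly in $L$, then the law of $\Psi(\zeta)+c\zeta'$ is admissible.*

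(ii) *Admissibility is preserved by odd maps whose output at $x$ depends only on a ball of fixed radius around $x$ and is bounded by a fixed polynomial in the inputs there.*

The proof is in Appendix A1. Part (i) covers centered Gaussians whose covariance lies between two positive constants, including the proposals allowed in Eq. (1). It also covers diffusion samplers started from such a Gaussian, with an odd, uniformly Lipschitz drift and a fixed number of Euler–Maruyama steps. Part (ii) covers odd convolutional flows of fixed depth and polynomial growth.

### C. Tests and local updates

As in Proposition 3 of Ref. [1], a trajectory draws standard Gaussian momenta $v$ and one exponentially distributed length of mean $\bar t$. It then solves $\ddot\phi=-\nabla S$ exactly. We call its kernel $K$.

The chain starts from a sample of $q$. Each cycle draws a fresh proposal, decides whether it replaces the current configuration, and applies $K^n$. The decision may depend in any way on the proposal, the history and additional randomness. One example is the marginal test of Ref. [1], which accepts with probability $\min[1,\hat r(M')/\hat r(M)]$, where $\hat r$ is the ratio $p_M/q_M$ of marginal densities or an estimate of it. We write $\nu_J$ for the law of the configuration after $J$ cycles.

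## III. Symmetric phase

### A. Volume-independent accuracy

Let $T$ be the largest number with $T\le\bar t$ and $\beta T^2\le1$, and define

$$
\tau_*=\frac{6\bar t}{T}\Big(1+\frac1{\gamma T^2}\Big).
\tag{5}
$$

**Proposition 2 (Composite chain in $\phi^4$ theory).** *Fix couplings in the symmetric phase, an admissible proposal and $\tau>\tau_*$. There are constants $C$ and $C_\ell$ such that the following hold for every $L$, every $n,J\ge1$ and every acceptance rule.*

(i) *For every unit vector $u$, and in particular for every Fourier mode,*

$$
\left|\frac{\nu_J(X_u^2)}{p(X_u^2)}-1\right|\le Ce^{-n/\tau}.
\tag{6}
$$

(ii) *For every Fourier mode and every 1-Lipschitz function $h$,*

$$
\big|\nu_J(h(X_k))-p(h(X_k))\big|\le Ce^{-n/(2\tau)}.
\tag{7}
$$

(iii) *For all sites $x_1,\dots,x_\ell$,*

$$
\big|\nu_J(\phi_{x_1}\cdots\phi_{x_\ell})-p(\phi_{x_1}\cdots\phi_{x_\ell})\big|\le C_\ell\,e^{-n/\tau}.
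\tag{8}
$$

(iv) *If the acceptance probability is a fixed, continuous, positive function of the current and proposed configurations, the chain has a unique stationary distribution. It also satisfies (i)–(iii).*

The proof is in Appendices A2–A7. Thus $n\ge\tau\log(C/\delta)$ trajectories give relative accuracy $\delta$ for the whole propagator at any volume. This includes the zero mode, which interactions disturb during relaxation [1]. Part (ii) also controls $\sqrt V\langle|M|\rangle$. For comparison, the free-field value $\gamma=1/\chi$ would give $\tau_*\simeq12\tau_m$ when $\chi\gg\bar t^{\,2}$.

### B. Two parts of the mode variance

All sites share the random trajectory lengths, so we condition on them. Let $K_{\mathbf t}$ be the kernel of $m$ trajectories with lengths $\mathbf t=(t_1,\dots,t_m)$, so that $K^m=\mathbb E_{\mathbf t}K_{\mathbf t}$. Define the following functions of the initial configuration:

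$$
\sigma_{\mathbf t}^2=K_{\mathbf t}X_u^2-(K_{\mathbf t}X_u)^2,\qquad
E_m=\mathbb E_{\mathbf t}\big|\sigma_{\mathbf t}^2-p(X_u^2)\big|,\qquad
Q_m=\mathbb E_{\mathbf t}(K_{\mathbf t}X_u)^2 .
$$

Then

$$
\big|K^mX_u^2-p(X_u^2)-Q_m\big|\le E_m .
\tag{9}
$$

The variance $\sigma_{\mathbf t}^2$ comes from independent momenta whose influence spreads slowly. As a result, $E_m$ is small under every tempered initial law. The term $Q_m$ is the memory of the initial configuration. It is small under $q$, but it can be of order $V$ under a tempered law with long-range order.

An accepted move adds a sample of $q$ and removes the current configuration. Because $Q_m\ge0$, the removal can be ignored in an upper bound on the memory. In a lower bound the memory can be dropped altogether. This is why the acceptance rule does not enter.

### C. Limits of the bound

**Proposition 3 (Three limits).**

(i) *At any coupling, let $q$ be admissible. Suppose that each proposal is accepted with probability at least $a_0>0$ given the history. Then $\nu_J(X_u^2)\le Cn^s$, with $C$ and $s$ independent of $L$, $n$, $J$ and $u$. Hence Proposition 2(i) fails at every coupling outside the symmetric phase.*

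(ii) *In the symmetric phase, if Proposition 2(i) holds with a given $\tau$ for every admissible proposal, then $\tau\ge\limsup_{L\to\infty}\chi/(2\bar t^{\,2})$.*

(iii) *In the symmetric phase there is an even, tempered proposal with $q_M=p_M$ and $q(X_u^2)=p(X_u^2)$ for all $u$, for which the chain with the exact marginal test has $\nu_J(X_0^2)\ge c_nV$. Here $n\ge1$ is arbitrary and $c_n>0$ is independent of $L$.*

The proof is in Appendix A8. By (iii), Eq. (4) cannot be replaced by a condition on mode variances. In particular, the prefactor of Eq. (1), which vanishes when the variances are exact, does not carry over to general proposals in the interacting theory.

## IV. Discussion

Reference [1] identifies errors in the estimated marginals as a systematic error of the method. Proposition 2 shows that in the symmetric phase their effect decays exponentially in $n$, uniformly in the volume and in the size of those errors. An accurate test may reduce the bias further, but we do not quantify this gain. Proposition 3(iii) suggests monitoring the susceptibilities of composite operators such as $\phi^3$ alongside the propagator.

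Like Eq. (1), our bound assumes exact Hamiltonian flow and does not cover leapfrog HMC. We have not computed $C$. The lower bound on $\gamma$ in Ref. [6] is exponentially small in $\chi$, so Eq. (5) and Proposition 3(ii) do not determine the dynamical critical exponent. Any better bound on $\gamma$ improves Eq. (5) directly.

## V. Conclusions

The volume independence found by Iso and Wang in the free field holds in lattice $\phi^4$ theory at every coupling with bounded susceptibility. For admissible proposals it covers all mode variances, the distribution of each Fourier mode and all correlation functions. It holds from the first cycle onward and for every acceptance rule.

## Appendix A: Derivations

The constants $C$ and $s$ may change from line to line. They may depend on $d,\kappa,\lambda,\bar t,\gamma$, on the constants of the tempered or admissible families involved, and on the auxiliary parameters $\tau,b,j,\ell,\epsilon$. They do not depend on $L,n,m,J,R$, the sites, $u$ or the acceptance rule.

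Each estimate involving $\tau$ is proved for all $\tau>\tau_*$. We can therefore absorb a power of $m$, or a small loss in the exponent, by using an earlier estimate with a slightly smaller $\tau$. We put $\eta=2/\tau_*$ and take $m\ge1$.

### 1. Admissible proposals

*Proof of Proposition 1.* (i) The law is even, and it is tempered by Gaussian concentration. By truncation it suffices to check Eq. (4) for bounded $f_x$.

Given $\zeta$, the variables $f_x$ and $f_y$ are independent when $|x-y|>2r$. The mean conditional variance of $\sum_xf_x$ is therefore at most $(4r+1)^d\sum_xq(f_x^2)$.

Put $\bar f_x(z)=\mathbb Ef_x(z+c\zeta')$. The vector $\nabla\bar f_x(z)=c^{-1}\mathbb E[\zeta'f_x(z+c\zeta')]$ is supported in $B_r(x)$. By Bessel's inequality its squared norm is at most $c^{-2}\mathbb Ef_x(z+c\zeta')^2$. The Gaussian Poincaré inequality gives

$$
{\rm Var}\sum_x\bar f_x(\Psi(\zeta))\le{\rm Lip}(\Psi)^2c^{-2}(2r+1)^d\sum_xq(f_x^2).
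$$

Adding the two variances proves Eq. (4) with $a=d$.

(ii) Evenness and temperedness are preserved. If the map has radius $r_0$, a function of the new field in $B_r(x)$ is a function of the old field in $B_{r+r_0}(x)$. ∎

### 2. Entropy loss in one trajectory

The following proof uses the Wasserstein acceleration inequality of Lu [12], averaged along the Hamiltonian flow as by Mitra, Srinivasan, Wang and Wibisono [14]. To accommodate the nonconvex action, we measure the distance to an intermediate law $\nu'$ instead of to $p$.

**Lemma 1.** *If $H(\nu)<\infty$, then $\mathbb E_{\mathbf t}H(\nu K_{\mathbf t})\le e^{-\eta m}H(\nu)$.*

*Proof.* By iteration it suffices to take $m=1$. Let $\mathcal N$ be the standard Gaussian law of the momenta. Consider any phase-space law $P$ with $H_0=D_{\rm KL}(P\|p\otimes\mathcal N)<\infty$. Let $\rho_t$ be the law of $\phi$ after flowing for time $t\in\mathbb R$. We claim that whenever $H(\nu')<\infty$,

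$$
3\int w(t)H(\rho_t)\,dt\le2H_0+H(\nu')+\frac{W_2^2(\rho_0,\nu')}{2T^2},\qquad w(t)=\frac{e^{-|t|/T}}{2T},
\tag{A1}
$$

where $W_2$ is the quadratic Wasserstein distance.

*Reduction.* We may assume that $P/(p\otimes\mathcal N)$ and $\nu'/p$ are smooth, positive and constant outside a compact set. Indeed, truncating, mollifying, adding a small constant and normalizing gives approximations that converge in $L^1$, in entropy and in second moments. Equation (A1) passes to the limit by lower semicontinuity of $H$ and Fatou's lemma. Energy is conserved and has compact sublevel sets, so the flow preserves this class of densities.

*Acceleration.* At time $t$, let $\bar v(\phi)$ and $\Sigma(\phi)$ be the conditional mean and covariance of the momentum. Let $h(\phi)$ be the relative entropy of its conditional law with respect to $\mathcal N$. Conservation of phase-space relative entropy and the maximum-entropy property of Gaussians give

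$$
\rho_t(h)=H_0-H(\rho_t),\qquad 2h\ge|\bar v|^2+{\rm tr}\,\Sigma-V-\log\det\Sigma .
\tag{A2}
$$

With $\mathsf a=\partial_t\bar v+(\bar v\cdot\nabla)\bar v$, Liouville's equation gives

$$
\partial_t\rho_t=-\nabla\cdot(\rho_t\bar v),\qquad \rho_t\mathsf a=-\nabla\cdot(\rho_t\Sigma)-\rho_t\nabla S .
\tag{A3}
$$

The fields $\bar v$, $\mathsf a$ and $\Sigma-1$ are smooth and compactly supported.

Let $\mathcal T$ be the optimal transport map from $\rho_t$ to $\nu'$. Between smooth positive densities on $\mathbb R^V$, this map is a smooth diffeomorphism [19]. Thus $\nabla\mathcal T$ is positive definite and $\rho_t=\nu'(\mathcal T)\det\nabla\mathcal T$. Put $\Delta=\phi-\mathcal T(\phi)$ and $D(t)=\frac12W_2^2(\rho_t,\nu')$.

The flow of $\bar v$ carries $\rho_t$ to $\rho_{t+\delta}$ and has the expansion $\phi+\delta\bar v+\frac12\delta^2\mathsf a+O(\delta^3)$. Coupling this point to $\mathcal T(\phi)$ gives, locally uniformly in $t$,

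$$
D(t+\delta)+D(t-\delta)-2D(t)\le\delta^2\rho_t\big(|\bar v|^2+\Delta\cdot\mathsf a\big)+O(|\delta|^3).
\tag{A4}
$$

Take smooth compactly supported cutoffs $\theta_R\uparrow1$ with $|\nabla\theta_R|=O(1/R)$, equal to one on the supports of $\bar v$ and $\mathsf a$. Since $\Delta\in L^2(\rho_t)$, Eq. (A3) and integration by parts give, as $R\to\infty$,

$$
\rho_t\big(|\bar v|^2+\Delta\cdot\mathsf a\big)=\rho_t\Big(\theta_R\big\{|\bar v|^2+{\rm tr}[\Sigma(1-\nabla\mathcal T)]-\Delta\cdot\nabla S\big\}\Big)+o(1).
$$

The inequality $z\ge1+\log z$ implies ${\rm tr}(\Sigma\nabla\mathcal T)\ge V+\log\det\Sigma+\log\det\nabla\mathcal T$. The Hessian bound implies $-\Delta\cdot\nabla S\le S(\mathcal T)-S+\frac\beta2|\Delta|^2$. By Eq. (A2) and the determinant identity, the expression in braces is at most

$$
2h+\log\frac{\nu'}p(\mathcal T)-\log\frac{\rho_t}p+\frac\beta2|\Delta|^2 ,
$$

which is integrable. Letting $R\to\infty$ and using Eq. (A4) with $\beta\le T^{-2}$, we obtain

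$$
D''\le2H_0+H(\nu')-3H(\rho_t)+T^{-2}D
$$

in the sense of distributions. Both $D$ and $H(\rho_t)$ are bounded and continuous, and $w$ is the positive Green function of $1-T^2\partial_t^2$. Integrating against $w$ proves Eq. (A1).

*Choice of $\nu'$.* We follow Otto and Villani [17]. Since $S$ is semiconvex, $H$ has a Wasserstein gradient flow starting at $\nu$ [20, Chap. 11]. Along it $H$ is absolutely continuous, $\dot H=-I$, and the metric speed is $\sqrt I$, where $I$ is the relative Fisher information. Equation (3) states $I\ge2\gamma H$. Hence $H$ tends to zero, and each point $\nu'$ of the flow satisfies

$$
W_2(\nu,\nu')\le\sqrt{2/\gamma}\,\big[H(\nu)^{1/2}-H(\nu')^{1/2}\big].
$$

Choose $\nu'$ with $H(\nu')=H(\nu)/(1+\gamma T^2)^2$, and take $P=\nu\otimes\mathcal N$. The last two terms of Eq. (A1) sum to at most $H(\nu)/(1+\gamma T^2)$, so

$$
\int w(t)\,[H(\nu)-H(\rho_t)]\,dt\ge\frac{\gamma T^2}{3(1+\gamma T^2)}H(\nu).
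$$

The bracket is nonnegative, and it is even in $t$ by momentum reversal. Since $T\le\bar t$, the density of the trajectory length is at least $2w(t)T/\bar t$ for $t\ge0$. Therefore $\mathbb E_tH(\nu K_t)\le(1-\eta)H(\nu)$. ∎

### 3. Growth and propagation

The estimates here hold at every coupling. They use the local-energy method for anharmonic lattices; see Ref. [18]. Define

$$
N_x(\phi)=1+\max_y\frac{|\phi_y|}{(1+|y-x|)^{1/2}} .
$$

Bounding the maximum by a sum gives, for $j>2d$ and any probability law $\nu$,

$$
\nu(N_x^j)\le C\big[1+\max_y\nu(|\phi_y|^j)\big].
\tag{A5}
$$

A *run* consists of an initial field $\phi$ and $m$ trajectories with lengths $t_i$ and initial momenta $v_i$. Its final field is $\phi^{(m)}$. Put

$$
\Gamma=N_x(\phi)+\sum_{i=1}^m\,[t_i+N_x(v_i)].
$$

For HMC started at $\phi$, Eq. (A5) gives $\mathbb E\Gamma^j\le C(mN_x(\phi))^j$ for all $j\ge1$.

**Lemma 2.** (a) *Throughout a run, $N_x(\phi(t))\le C\Gamma$.*

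(b) *Let $R\ge1$ be an integer. Suppose that a second run has the same lengths, the same momenta on $B_R(x)$, and initial data with $|\phi_y-\phi'_y|\le e^{-R}$ on $B_R(x)$. Then, for every $b>0$,*

$$
|\phi_x^{(m)}-\phi_x'^{(m)}|\le C(\Gamma+\Gamma')^{4b+1}R^{-b}.
$$

*Proof.* (a) Let $e_y=1+\dot\phi_y^2/2+U(\phi_y)$. Then $|\phi_y|\le Ce_y^{1/4}$ and $\dot e_y=2\kappa\dot\phi_y\sum_{z\sim y}\phi_z$. Hence $|\partial_t\sqrt{e_y}|\le C\max_{z\sim y}e_z^{1/4}$.

It follows that $Y=\max_y\sqrt{e_y}/(1+|y-x|)$ satisfies $\dot Y\le C\sqrt Y$ almost everywhere. So $\sqrt Y$ grows by at most $Ct_i$ during trajectory $i$. Drawing $v_i$ increases $\sqrt{e_y}$ by at most $|v_{i,y}|$, and hence increases $\sqrt Y$ by at most $N_x(v_i)$. Before the first draw, with zero momenta, $\sqrt Y\le CN_x(\phi)$. Finally, $N_x(\phi(t))\le C\sqrt Y$.

(b) Write $\Gamma$ for $\Gamma+\Gamma'$, and let $\delta_y(t)$ be the difference of the two fields. By (a), both fields are bounded by $C\Gamma\sqrt R$ on $B_{R+1}(x)$. Set

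$$
\Xi=e^{-R}+\max_{y\in B_R(x)}e^{-|y-x|}|\delta_y| .
$$

For $y\in B_R(x)$ the equations of motion give $e^{-|y-x|}|\ddot\delta_y|\le\Omega^2\Xi$, with $\Omega=C_0\Gamma\sqrt R$. The term $e^{-R}$ in $\Xi$ accounts for neighbors outside the ball.

On the ball, $\dot\delta_y=0$ at the start of each trajectory. Thus $\Xi(t)\le\Xi(0)+\Omega^2\int_0^t(t-t')\Xi(t')dt'$, and trajectory $i$ multiplies $\Xi$ by at most $\cosh(\Omega t_i)$. At the end,

$$
|\delta_x|\le2\exp\big(C_0\Gamma^2\sqrt R-R\big).
$$

If $R\ge4C_0^2\Gamma^4$, this is at most $2e^{-R/2}$. Otherwise (a) gives $|\delta_x|\le C\Gamma\le C\Gamma(4C_0^2\Gamma^4/R)^b$. ∎

### 4. Local observables

The next lemma follows the strategy of Holley and Stroock [7,8].

**Lemma 3.** *Let $f=\phi_{x_1}\cdots\phi_{x_\ell}$ and $N=\max_iN_{x_i}(\phi)$. For every initial field $\phi$,*

$$
\mathbb E_{\mathbf t}|K_{\mathbf t}f(\phi)-p(f)|^2\le CN^se^{-2m/\tau}.
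$$

*Proof.* Let $B=\bigcup_iB_R(x_i)$. Define $\phi'$ on $B$ by adding to $\phi$ independent noise, uniform on $[-e^{-R},e^{-R}]$. Outside $B$, draw $\phi'$ independently from the marginal of $p$. Call its law $\mu$.

The conditional density of $p$ on $B$ is $e^{-S_B}/Z_B$, where $S_B$ collects the terms of $S$ that involve $B$. Both $S_B$ and $\log Z_B$ are at most $C\sum_y(1+\phi_y'^4)$, with the sum over $B$ and its neighbors. On $B$ we have $|\phi_y|\le N\sqrt{1+R}$, and $p$ is tempered. Therefore

$$
H(\mu)\le R|B|+\mu(S_B+\log Z_B)\le CR^{d+2}N^4 .
$$

Run HMC from $\phi$ and $\phi'$ with the same lengths and momenta. Lemma 2 and Hölder's inequality give

$$
\mathbb E_{\mathbf t}|K_{\mathbf t}f(\phi)-\mu K_{\mathbf t}(f)|^2\le C(mN)^sR^{-b}.
$$

For $f_R=f\,1_{|f|\le R}$, Pinsker's inequality gives $|\mu K_{\mathbf t}(f_R)-p(f_R)|^2\le2R^2H(\mu K_{\mathbf t})$. The remainder satisfies $|f-f_R|^2\le R^{-b}|f|^{b+2}$, whose means are controlled by Lemma 2(a) and the moments of $p$. With Lemma 1,

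$$
\mathbb E_{\mathbf t}|K_{\mathbf t}f(\phi)-p(f)|^2\le CR^{d+4}N^4e^{-\eta m}+C(mN)^sR^{-b}.
$$

Choose $R=\lceil e^{\epsilon m}\rceil$ with $(d+4)\epsilon=\eta-2/\tau$, and then $b>2/(\epsilon\tau)$. ∎

### 5. Conditional variance and memory

**Lemma 4.** *For every tempered family $\nu$, $\nu(E_m)\le Ce^{-m/\tau}$.*

*Proof.* Let $c_{\mathbf t}(x,y)$ be the covariance of $\phi_x^{(m)}$ and $\phi_y^{(m)}$ given $\phi$ and $\mathbf t$. Put $G(x,y)=p(\phi_x\phi_y)$ and $N=\max(N_x,N_y)$. Lemma 3, applied to $\phi_x\phi_y$, $\phi_x$ and $\phi_y$, gives

$$
\mathbb E_{\mathbf t}|c_{\mathbf t}(x,y)-G(x,y)|\le CN^se^{-m/\tau}.
\tag{A6}
$$

Let $\psi_x$ be the final value at $x$ of the run in which all drawn momenta outside $B_R(x)$ are replaced by zero. Given $\phi$ and $\mathbf t$, the variables $\psi_x$ and $\psi_y$ are independent if $|x-y|>2R$. Lemma 2 with $R=\lfloor(|x-y|-1)/2\rfloor$, or part (a) alone when $|x-y|\le2$, gives

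$$
\mathbb E_{\mathbf t}|c_{\mathbf t}(x,y)|\le C(mN)^s(1+|x-y|)^{-b}.
\tag{A7}
$$

Apply both estimates at $\phi=0$ with $m=\lceil b\tau\log(2+|x-y|)\rceil$. This shows that $G(x,y)$ decays faster than every power, uniformly in $L$. Hence Eq. (A7) also holds for $c_{\mathbf t}-G$.

Take the geometric mean of that bound and Eq. (A6), with weights $\epsilon$ and $1-\epsilon$, where $\epsilon$ is small and $b=(d+1)/\epsilon$. We obtain

$$
\mathbb E_{\mathbf t}|c_{\mathbf t}(x,y)-G(x,y)|\le CN^se^{-m/\tau}(1+|x-y|)^{-d-1}.
$$

Integrate over $\nu$ using Eq. (A5), multiply by $|u_xu_y|\le(u_x^2+u_y^2)/2$, and sum over $x$ and $y$. ∎

**Lemma 5.** *For admissible $q$, $q(Q_m)\le Ce^{-m/\tau}$.*

*Proof.* Let $F_{x,r}(\phi)=(K_{\mathbf t}\phi_x)(\phi\,1_{B_r(x)})$. Put $f_{x,0}=F_{x,1}$ and $f_{x,i}=F_{x,2^i}-F_{x,2^{i-1}}$ for $i\ge1$. Then $f_{x,i}$ depends only on $B_{2^i}(x)$, and $K_{\mathbf t}\phi_x=\sum_if_{x,i}$ is a finite sum.

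Write $\mathbb E$ for the average over $\mathbf t$ and $\phi\sim q$. Truncation does not increase $N_x$, so Lemma 3 gives $\mathbb Ef_{x,i}^2\le Ce^{-2m/\tau}$. Lemma 2 gives $\mathbb E|f_{x,i}|^j\le Cm^s2^{-ib}$ for all $j\ge1$ and $b>0$. With $\epsilon$ small and $b$ large, Hölder's inequality yields

$$
\mathbb Ef_{x,i}^4\le(\mathbb Ef_{x,i}^2)^{1-\epsilon}\big(\mathbb E|f_{x,i}|^{2+2/\epsilon}\big)^\epsilon\le Ce^{-2m/\tau}\,2^{-2i(a+2)}.
$$

Apply Eq. (4) at fixed $\mathbf t$ and then Jensen's inequality:

$$
\mathbb E_{\mathbf t}{\rm Var}_q\Big(\sum_xu_xf_{x,i}\Big)\le Ce^{-m/\tau}4^{-i}.
$$

Summing the square roots over $i$ gives $\mathbb E_{\mathbf t}{\rm Var}_q(K_{\mathbf t}X_u)\le Ce^{-m/\tau}$. Finally, $q(K_{\mathbf t}X_u)=0$, because $q$ is even and $K_{\mathbf t}X_u$ is odd. ∎

### 6. Arbitrary acceptance rules

*Proof of Proposition 2(i) and (iii).* In cycle $J$, let $\mu_J^+$ and $\mu_J^-$ be the unnormalized laws of the proposal and of the current configuration, restricted to the event of acceptance. Then $0\le\mu_J^+\le q$ and $0\le\mu_J^-\le\nu_{J-1}$. The law just after the test is

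$$
\tilde\nu_J=\nu_{J-1}+\mu_J^+-\mu_J^-\le\nu_{J-1}+q,
$$

and $\nu_J=\tilde\nu_JK^n$, with $\nu_0=q$. By Lemma 2(a) and induction, each $\nu_J$ has finite moments.

For a polynomial $f$, put $g_m=K^mf-p(f)$, with positive and negative parts $g_m^\pm$. Iterating the recursion gives

$$
\begin{aligned}
\nu_J(f)-p(f)&=q(g_{Jn})+\sum_{i=1}^J\big(\mu^+_{J+1-i}-\mu^-_{J+1-i}\big)(g_{in})\\
&\le2\sum_{i=1}^Jq(g_{in}^+)+\sum_{i=1}^J\nu_{J-i}(g_{in}^-).
\end{aligned}
\tag{A8}
$$

The unknown laws $\nu_{J-i}$ are thus integrated only against negative parts.

*Moments.* Take $f=\phi_x^\ell$ with $\ell>2d$ even. By Lemma 3 the first sum in the bound (A8) is at most $C$. Since $f\ge0$, and taking $s\ge1$,

$$
g_m^-\le\min\{p(f),\,CN_x^se^{-m/\tau}\}\le CN_xe^{-m/(s\tau)} .
$$

Let $\mathcal M=\max_{i\le J}\max_x\nu_i(\phi_x^\ell)$, which is finite. Equations (A5) and (A8) give $\mathcal M\le C+C(1+\mathcal M)^{1/\ell}$, so $\mathcal M\le C$. The laws $\nu_J$ and $\tilde\nu_J$ are therefore tempered, uniformly in $L$, $n$, $J$ and the rule.

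*Correlation functions.* We have $\nu_J(f)-p(f)=\tilde\nu_J(g_n)$. Lemma 3 and temperedness prove (iii).

*Mode variances.* Take $f=X_u^2$. Equation (9) gives $g_m^+\le Q_m+E_m$ and $g_m^-\le E_m$. By Eq. (A8) and Lemmas 4 and 5,

$$
\nu_J(X_u^2)-p(X_u^2)\le C\sum_{i\ge1}e^{-in/\tau}\le Ce^{-n/\tau}.
$$

In the other direction,

$$
\nu_J(X_u^2)-p(X_u^2)\ge\tilde\nu_J(Q_n)-\tilde\nu_J(E_n)\ge-Ce^{-n/\tau}.
$$

Together these also give

$$
\tilde\nu_J(Q_n)\le Ce^{-n/\tau}.
\tag{A9}
$$

Integration by parts gives $p(X_u\,u\cdot\nabla S)=1$ and $p((u\cdot\nabla S)^2)=p(u\cdot\nabla^2S\,u)\le C$. By the Cauchy–Schwarz inequality,

$$
p(X_u^2)\ge c_0^2>0
\tag{A10}
$$

uniformly in $L$ and $u$. Dividing by $p(X_u^2)$ proves (i). ∎

### 7. Mode distributions and stationarity

*Proof of Proposition 2(ii).* We may assume $h(0)=0$.

*Small volumes, $V\le e^{n/\tau}$.* Let $R=\lceil e^{\epsilon n}\rceil$ with $\epsilon=\eta-2/\tau$. Add independent noise, uniform on $[-e^{-R},e^{-R}]$, to every site of a sample of $\tilde\nu_J$. The resulting law $\mu$ is tempered and has density at most $e^{RV}$, so $H(\mu)\le CRV$. Lemma 1 and convexity give $H(\mu K^n)\le Ce^{-n/\tau}$.

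By Lemma 2(b) with $b$ large, the noise changes the final value of $X_k$ by at most $C\sqrt V\,n^sR^{-b}\le Ce^{-n/\tau}$ in $L^2$. With (i), this gives $\mu K^n(X_k^2)\le C$. For any density $\nu$ and function $f$,

$$
|\nu(f)-p(f)|^2\le2[\nu(f^2)+p(f^2)]\int(\sqrt\nu-\sqrt p)^2\le2[\nu(f^2)+p(f^2)]H(\nu).
$$

Taking $\nu=\mu K^n$ and $f=h(X_k)$ proves Eq. (7) in this case.

*Large volumes, $V>e^{n/\tau}$.* We use the following normal approximation [21, Sec. 3.2]. Let $Y=\sum_xY_x$ have variance $\sigma^2>0$. Suppose that the $Y_x$ are centered and have a dependency graph whose closed neighborhoods contain at most $D$ vertices. Then the first Wasserstein distance satisfies

$$
W_1\big(Y,N(0,\sigma^2)\big)\le\frac{D^2}{\sigma^2}\sum_x\mathbb E|Y_x|^3+\frac{3D^{3/2}}{\sigma}\Big(\sum_x\mathbb EY_x^4\Big)^{1/2}.
\tag{A11}
$$

Start a run of $n$ trajectories from $\mu=\tilde\nu_J$ or from $\mu=p$. In both cases $\mu(Q_n+E_n)\le Ce^{-n/\tau}$. For $\tilde\nu_J$ this is Eq. (A9) and Lemma 4. For $p$, invariance and Eq. (9) give $p(Q_n)\le p(E_n)$.

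Take $\psi_x$ as in Lemma 4, now with $R=\lceil V^\epsilon\rceil$ for a small $\epsilon>0$. Put $Y_x=u_x(\psi_x-\mathbb E[\psi_x|\phi,\mathbf t])$, where $X_u=X_k$. Since $n<\tau\log V$, Lemma 2(b) with $b$ large gives

$$
\big\|X_k(\phi^{(n)})-K_{\mathbf t}X_k(\phi)-Y\big\|_{L^2}\le C/V.
$$

Hence $\mathbb E|X_k(\phi^{(n)})-Y|\le Ce^{-n/(2\tau)}$. Let $\sigma$ be the standard deviation of $Y$ given $\phi$ and $\mathbf t$. The same display gives $\mathbb E|\sigma-\sigma_{\mathbf t}|\le C/V$. With Eq. (A10) and the bound on $\mu(E_n)$, it follows that $\mathbb E|\sigma-\sqrt{G_k}|\le Ce^{-n/\tau}$.

Apply Eq. (A11) conditionally on $\phi$ and $\mathbf t$, with $D\le(4R+1)^d$. On the event $\sigma\ge\sqrt{G_k}/2$, its average contribution is at most $CD^2n^3V^{-1/2}$, by Lemma 2(a) and $|u_x|\le\sqrt{2/V}$. The complementary event has probability at most $Ce^{-n/\tau}$, and on it the distance is at most $2\sigma\le C$. Therefore

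$$
W_1\big(X_k(\phi^{(n)}),N(0,G_k)\big)\le Ce^{-n/(2\tau)}+CV^{3d\epsilon-1/2}\le Ce^{-(1-6d\epsilon)n/(2\tau)}.
\tag{A12}
$$

Apply the triangle inequality to the two choices of $\mu$. Since $\epsilon$ is arbitrarily small and $\tau>\tau_*$ is arbitrary, the two cases together prove (ii). ∎

*Proof of Proposition 2(iv).* The chain is Markov and Feller, and all moments of $\nu_J$ are bounded in $J$. A subsequence of the averages $J^{-1}\sum_{i=1}^J\nu_i$ therefore converges, weakly and in all moments, to a stationary law. This law inherits (i)–(iii).

From every state, each set of positive $qK^n$-measure is reached in one cycle with positive probability. The chain is thus irreducible and has at most one stationary law. ∎

### 8. Limits of the bound

*Proof of Proposition 3.* (i) Equation (A7) holds at every coupling and gives $q(\mathbb E_{\mathbf t}\sigma_{\mathbf t}^2)\le Cm^s$. The proof of Lemma 5, using Lemma 2 alone, gives $q(Q_m)\le Cm^s$. Hence $qK^m(X_u^2)\le Cm^s$.

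The hypothesis on the rule gives $\mu_J^-\ge a_0\nu_{J-1}$, so

$$
\nu_J\le(1-a_0)\nu_{J-1}K^n+qK^n,\qquad\text{and hence}\qquad \nu_J\le2\sum_{i\ge1}(1-a_0)^{i-1}qK^{in}.
$$

This proves $\nu_J(X_u^2)\le Cn^s$. If $\chi$ is unbounded, then for each fixed $n$ the ratio $\nu_J(X_0^2)/\chi$ tends to zero along a sequence of volumes.

(ii) Fix $L$. Take $q=X_0^2\,p/\chi$ at this size and the standard Gaussian at all other sizes. This family is admissible, since at a single volume Eq. (4) holds with $A=V$. Accept every proposal. With $h=X_0^2-\chi$,

$$
\nu_J(X_0^2)-\chi=p(hK^nh)/\chi .
$$

The Hamiltonian flow acts unitarily on $L^2(p\otimes\mathcal N)$. Thus $p(hK_th)/p(h^2)$ is the mean of $\cos\omega t$ under a spectral probability measure, whose second moment is $p(|\nabla h|^2)/p(h^2)=4\chi/p(h^2)$. Averaging over the length replaces $\cos\omega t$ by $(1+\omega^2\bar t^{\,2})^{-1}$.

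The same representation for a general function shows that $K$ is nonnegative, and $K$ is self-adjoint by momentum reversal. Jensen's inequality, used twice, gives

$$
\frac{p(hK^nh)}{p(h^2)}\ge\left[\frac{p(hKh)}{p(h^2)}\right]^n\ge\left[1+\frac{4\bar t^{\,2}\chi}{p(h^2)}\right]^{-n}.
$$

Letting $n\to\infty$ in Eq. (6) forces $\tau\ge p(h^2)/(4\bar t^{\,2}\chi)$, for every $L$.

Equation (A12) with $\mu=p$, and $n$ growing slowly with $L$, shows that $X_0/\sqrt\chi$ is asymptotically standard normal under $p$. Fatou's lemma then gives $\liminf_Lp(h^2)/\chi^2\ge2$, which proves the claim.

(iii) Let $\Pi$ be the orthogonal projection onto fields with zero sum. Take three independent inputs: $M\sim p_M$; a field $\zeta$ with independent, identically distributed, bounded entries of mean zero, variance one and third moment one; and a centered Gaussian field $\zeta'$ with covariance matrix $G-c_0^2$. This matrix is nonnegative by Eq. (A10). Let $q_+$ be the law of

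$$
\phi=M\mathbf 1+\Pi(c_0\zeta+\zeta'),
$$

and let $q$ be its symmetrization under $\phi\to-\phi$.

Both laws are tempered and translation invariant, with mean zero, covariance $G$ and magnetization law $p_M$. The exact marginal test therefore always accepts, and

$$
\nu_J(X_0^2)=q_+K^n(X_0^2)\ge V\,\mathbb E_{\mathbf t}\big[q_+K_{\mathbf t}(\phi_x)\big]^2 .
$$

Third cumulants add, so $q_+(\phi_x^3)=c_0^3(1-V^{-1})(1-2V^{-1})\ge2c_0^3/9$.

Suppose that $\theta=\sum_it_i\le1$. Lemma 2(a) bounds every moment of the force along the run by a constant that may depend on $n$ but not on $L$. Hence $\phi_y(t)-\phi_y(0)=O(\theta)$ in every $L^j$, and the mean force at $x$ equals $-4\lambda q_+(\phi_x^3)+O(\theta)$ throughout. Since the drawn momenta have mean zero,

$$
q_+K_{\mathbf t}(\phi_x)=\tfrac12\sum_it_i^2\,\big[-4\lambda q_+(\phi_x^3)+O(\theta)\big].
$$

For small $\delta>0$ depending on $n$, this is bounded away from zero on $[\delta,2\delta]^n$, uniformly in $L$. That set of lengths has positive probability, so $\nu_J(X_0^2)\ge c_nV$. ∎
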